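# Functional linear model with short fragments and missing responses: when partial observation improves the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** A partially observed curve is usually treated as a damaged version of a complete one. We show that it can be more useful. We consider a functional linear model in which each curve is evaluated without error at $p$ uniform points of a random set, and only $N$ of the $n$ responses are available. The set is independent of the other variables and has a known law. The covariance is unknown but equivalent to a Matérn covariance, the slope lies in a Sobolev ball, and $p$ exceeds a constant fixed by the smoothness of the curves. We determine, up to constant factors, the smallest minimax prediction risk over all laws of the observed set, and the minimax risk for a family of fixed laws. If the set is one interval and responses are missing at random, no law improves on sampling the whole domain. If they are missing completely at random, short intervals can gain a power of $n$ when sampling is sparse and $N$ is a fractional power of $n$. This gain is lost by discarding either the fragments or the individuals without a response. With two intervals, the best law attains under both mechanisms the optimal rate over all nonadaptive placements of $p$ points.

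**Key words:** Functional linear model; Partially observed curves; Minimax lower bound; Missing At Random; Missing Completely At Random; Sampling design.

## 1 Introduction

The functional linear model relates a real response $Y$ to a random curve $X$ on $[0,1]$ through

$$Y=\theta_0+\langle\theta,X\rangle+\varepsilon, \tag{1.1}$$

where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2([0,1])$, with norm $\|\cdot\|$. Suppose that the covariance eigenvalues decay like $k^{-a}$ and that $\theta$ has smoothness $s$ in a compatible scale. For $n$ curves recorded in continuous time, the optimal prediction rate is $n^{-\beta/(\beta+1)}$, where $\beta=a+2s$ (Crambes et al., 2009; Cai and Yuan, 2012).

Crambes, Daayeb, Gannoun and Henchiri, cited below as CDGH, study (1.1) with three kinds of incompleteness. The curve $X_i$ is accessible only on a set $O_i$ made of $J$ intervals. It is evaluated there at $p$ points, without measurement error. Finally, only $N$ responses are recorded. CDGH reconstruct the curves by the method of Kneip and Liebl (2020) and impute the responses. For $p\sim n^{\eta_1}$ with $\eta_1\le 1/2$, they state a prediction error of order

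$$n^{-\eta_1(a-1)/(2(a+2))}+\frac{n^{\eta_1/(a+2)}}{N}. \tag{1.2}$$

They take $J=1$ as a simplification. They also examine by simulation what is gained over the naive method, which discards the incomplete individuals.

The closest minimax results concern two other settings. For curves measured *with noise* at $p$ random points of the whole domain, Yan and Yao (2026a,b), following Zhou et al. (2023), obtain the rate

$$n^{-\beta/(\beta+1)}+(np)^{-\beta/(\beta+a+1)}; \tag{1.3}$$

see also Sphabmixay (2026). In finite dimension, with covariates missing completely at random, Wang et al. (2019) and Risebrow and Berrett (2026) show that a known covariance, or an unlabelled sample, reduces the risk. Their rates involve marginal and pairwise observation frequencies, and ours have the same structure. In their setting, however, an incomplete individual always carries less information than a complete one.

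The model of CDGH has no such ordering. Every curve receives $p$ exact evaluations, whatever the length of $O_i$, so a short fragment is seen at a finer resolution. Our objective is to find out how much this can be worth. We work with uniform random points in $O_i$, a known law for $O_i$, a covariance equivalent to a Matérn covariance, and $p\ge\lfloor(a+1)/2\rfloor+2$. For bounded $p$, and up to logarithms which the theorems make exact, the answer is as follows. Put

$$\nu=\frac{a+1}{2}+\operatorname{dist}\Big(\frac{a+1}{2},\mathbb Z\Big)>1 .$$

- Sampling the whole domain gives the benchmark rate $N^{-\beta/(\beta+\nu+1)}$. If $J=1$ and responses are missing at random, no law of $O_i$ does better.
- If $J=1$ and responses are missing completely at random, the best law gives $N^{-\beta/(\beta+2)}+n^{-\beta/(\beta+\nu+1)}$.
- If $J=2$, the best law gives $N^{-\beta/(\beta+2)}$ under both mechanisms. No placement of the points that is independent of the curves and errors does better.

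Thus the number of intervals changes the rate, and the naive method can lose a power of the sample size even when most curves are complete. To our knowledge these phenomena are new.

Several of our tools have precedents. Combining polynomial exactness or interpolation with Monte Carlo integration is classical (Haber, 1969; Leluc et al., 2025). Close design points are known to help in covariance and variance estimation (Zhu and Stein, 2005; Shen et al., 2020). Our estimator is a projected stochastic gradient method (Nemirovski et al., 2009) that reserves one evaluation for the inner product, as in Hazan and Koren (2012). Lower bounds that exploit an unknown covariance appear in the two finite-dimensional papers above.

Section 2 treats the case where all responses are recorded, and section 3 adds missing responses. Section 4 gives an example and a comparison with (1.2). The proofs are in the supplementary material.

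## 2 Partially observed covariate

### 2.1 Sampling scheme and notation

The sets $O_1,\dots,O_n$ are independent copies of a random set $O\subseteq[0,1]$, a union of at most $J$ closed intervals with total length $|O|>0$. Given $O_i$, the points $T_i=\{t_{i1},\dots,t_{ip}\}$ are independent and uniform on $O_i$. We observe $O_i$, $T_i$ and the values $X_i(t_{ij})$. The pairs $(O_i,T_i)$ are independent of each other and of all other variables. We call a curve *complete* when $O_i=[0,1]$.

Fix $a>1$ and $s\ge0$, and let $\beta=a+2s$. The constants in $\lesssim$ and $\asymp$ never depend on $n$, $N$ or $p$. The space $H^r$ consists of restrictions to $[0,1]$, with the quotient norm induced by $(2\pi)^{-1}\int(1+\xi^2)^r|\widehat f(\xi)|^2\mathrm d\xi$. For a finite signed measure $\mu$ on $[0,1]$, write $\langle\mu,f\rangle=\int f\,\mathrm d\mu$ and

$$\|\mu\|_*^2=\frac1{2\pi}\int(1+\xi^2)^{-a/2}|\widehat\mu(\xi)|^2\,\mathrm d\xi .$$

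This is the dual norm of $H^{a/2}$. Functions are identified with the measures of which they are the densities.

We use an orthonormal wavelet basis $(\psi_\lambda)$ of $L^2([0,1])$ of integer regularity $R>\max(a,s)$ (Cohen et al., 1993; Cohen, 2003). It has $2^{j_0}$ scaling functions, assigned the level $|\lambda|=j_0$, and $2^j$ wavelets at each level $|\lambda|=j\ge j_0$. It has the following properties.

- A wavelet of level $j$ is supported in an interval $B_\lambda\subseteq[0,1]$ of length $h_j\asymp2^{-j}$. An interval of length $\ell$ meets $\lesssim1+2^j\ell$ of these intervals.
- A wavelet of level $j$ belongs to $C^R([0,1])$, satisfies $\|\psi_\lambda^{(i)}\|_\infty\lesssim2^{j(i+1/2)}$ for $i\le R$, and is orthogonal to polynomials of degree less than $R$.
- For $0\le r<R$, $\|f\|_{H^r}^2\asymp\sum_\lambda2^{2r|\lambda|}\langle f,\psi_\lambda\rangle^2$.

Set $e_\lambda=2^{a|\lambda|/2}\psi_\lambda$ and $g_\lambda=2^{-a|\lambda|/2}\psi_\lambda$. Then $(g_\lambda)$ is a Riesz basis of $H^{a/2}$, so that

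$$\|\mu\|_*^2\asymp\sum_\lambda\langle\mu,g_\lambda\rangle^2 . \tag{2.1}$$

For a power of two $K\ge2^{j_0}$, let $\mathcal L_K$ index the first $K$ basis functions, and let $V_K$ be their span.

Finally, let

$$q=\lfloor(a+1)/2\rfloor,\qquad\gamma=a+1-2q\in[0,2),\qquad\nu=q+\min(\gamma,1).$$

This is the $\nu$ of the introduction. Let $\chi=(-1)^a$ if $a$ is an integer and $\chi=0$ otherwise. With $\bar u=\max(u,1)$, define

$$I(u)=\bar u^{-\nu}(1+\log\bar u)^{\chi},\qquad\Lambda(x)=\begin{cases}x^\gamma&\text{if }\gamma>0,\\1+\log x&\text{if }\gamma=0,\end{cases}\quad x\ge1.$$

### 2.2 Estimation of the scores from a fragment

We first estimate the score $z_\lambda=\langle e_\lambda,X\rangle$ of one curve. Let $\lambda$ index a wavelet of level $j$. Write $B=B_\lambda$ and $h=h_j$, and let $t_0$ be the midpoint of $B$. We say that $O$ *covers* $\lambda$ if $B\subseteq O'\subseteq O$ for an interval $O'$ with $|O'|\ge|O|/4$. Assume that this holds.

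From $t_1,\dots,t_{p-1}$, form by index disjoint groups $G_0,\dots,G_q$ of size $p'=\lfloor(p-1)/(q+1)\rfloor$. Cut $B$ into $2q+1$ equal intervals, and call $B^i$ the one in position $2i$. We select $q$ nodes:

- for $1\le i<q$, $x_i$ is the first point of $G_i$ that falls in $B^i$;
- $x_q$ is the point of $G_q$ in $B^q\cup(O\setminus B)$ that is closest to $t_0$.

Let $y=\max(1,|x_q-t_0|/h)$. Put $w=1/\Lambda(y)$ if all nodes exist, and $w=0$ otherwise. With $\ell_1,\dots,\ell_q$ the Lagrange polynomials of the nodes, define

$$L_t=\delta_t-\sum_{i=1}^q\ell_i(t)\delta_{x_i},\qquad Q_\lambda=\frac{w}{\mathbb E(w\mid O)}\,\frac{|O|}{p'}\sum_{t\in G_0}e_\lambda(t)L_t, \tag{2.2}$$

where $Q_\lambda=0$ if $w=0$. The estimated score is $\widehat z_\lambda=\langle Q_\lambda,X\rangle$. Subtracting the interpolant creates no bias, because $e_\lambda$ annihilates polynomials. The curve receives the weight $W_\lambda=I(|O|/(ph))$. If $O$ does not cover $\lambda$, we set $W_\lambda=\widehat z_\lambda=0$.

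For a scaling function we take $Q_\lambda=e_\lambda(t_1)\delta_{t_1}$. We add an index $0$ for the intercept, with $z_0=\widehat z_0=1$. In both cases $W_\lambda=\mathbf 1_{\{O=[0,1]\}}$.

### 2.3 Estimation of θ and prediction

Assume that $\mathbb P(O=[0,1])>0$, and put

$$\pi_\lambda=\mathbb E(W_\lambda),\qquad\pi_\lambda(t)=\mathbb E\big(W_\lambda\mathbf 1_{\{t\in O\}}/|O|\big).$$

For a vector $b$ indexed by $\{0\}\cup\mathcal L_K$, let $f_b=\sum_{\lambda\in\mathcal L_K}b_\lambda e_\lambda$. Let $\mathcal C=\{b:|b_0|\le1,\ \|f_b\|\le1\}$. Individual $i$ provides a vector $\widehat\Delta_i$ and a matrix $\widehat\Sigma_i$, defined by

$$(\widehat\Delta_i)_\lambda=\frac{W_{i\lambda}\widehat z_{i\lambda}Y_i}{\pi_\lambda},\qquad(\widehat\Sigma_ib)_\lambda=\frac{W_{i\lambda}\widehat z_{i\lambda}\{b_0+f_b(t_{ip})X_i(t_{ip})\}}{\pi_\lambda(t_{ip})}. \tag{2.3}$$

Let $\overline\Delta$ be the mean of the $\widehat\Delta_i$ over $N_1=\lceil n/2\rceil$ individuals. Renumber the other $M=\lfloor n/2\rfloor$ individuals from $1$ to $M$. Starting from $b^{(1)}=0$, compute

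$$b^{(i+1)}=\operatorname{Proj}_{\mathcal C}\Big(b^{(i)}-\frac{2}{c_0(i+1)}\big(\widehat\Sigma_ib^{(i)}-\overline\Delta\big)\Big),\qquad i=1,\dots,M. \tag{2.4}$$

The projection is Euclidean, and $c_0$ is fixed below. The estimators are $\widehat\theta_0=b_0^{(M+1)}$ and $\widehat\theta=f_{b^{(M+1)}}$. We measure their quality by the prediction error

$$\mathbb E\big(\widehat\theta_0+\langle\widehat\theta,X_{new}\rangle-\theta_0-\langle\theta,X_{new}\rangle\big)^2, \tag{2.5}$$

where $X_{new}$ is an independent curve. This is the error considered in Remarks 1 and 2 of CDGH.

### 2.4 Assumptions

**(B.1)** The law of $X$ belongs to the class $\mathcal P$ of laws of continuous processes such that, for every finite signed measure $\mu$,

$$\operatorname{Var}\langle\mu,X\rangle\ge C_0^{-1}\|\mu\|_*^2,\qquad\mathbb E\langle\mu,X\rangle^4\le C_0^2\|\mu\|_*^4 .$$

The constant $C_0$ is fixed, and sufficiently large in terms of $a$ and $s$.

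**(B.2)** We have $|\theta_0|\le1$ and $\|\theta\|_{H^s}\le1$. The error $\varepsilon$ is centered, independent of $X$, and has variance at most $1$.

**(B.3)** We have $p\ge q+2$, and at least two responses are observed. The law of $O$ and the numbers $a$, $s$, $C_0$ are known.

Some statements concern the following family of laws for $O$.

**(B.4)** We have $J\in\{1,2\}$ and

$$O=[0,1]\cap\bigcup_{l=1}^J[U_l-D,U_l+D], \tag{2.6}$$

where the $U_l$ are uniform on $[0,1]$, $D$ takes values in $(0,1]$, and these variables are independent. For some $\kappa\in(0,\infty)$, $\mathbb P(x\le D\le2x)\asymp x^\kappa$ for $0<x\le1$.

Assumption **(B.1)** holds, with a suitable $C_0$, for every centered stationary Gaussian process whose spectral density is of order $(1+\xi^2)^{-a/2}$. It requires neither stationarity nor Gaussianity. It is stronger than the eigenvalue decay $k^{-a}$ assumed by CDGH on each subinterval, but it involves no eigenvalue gap and no bound on the eigenfunctions. The case $s=0$ of **(B.2)** corresponds to their square integrable slope. An example of **(B.4)** is $D=1$ with probability $0.99$, and $D$ with density $\kappa x^{\kappa-1}$ otherwise.

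Since $|\mathbb E\langle f,X\rangle|^2\le C_0\|f\|_*^2$, assumption **(B.1)** gives

$$\mathbb E(b_0+\langle f,X\rangle)^2\asymp b_0^2+\|f\|_*^2 . \tag{2.7}$$

By (2.1), the matrix $\Sigma=\mathbb E(zz^\top)$ indexed by $\{0\}\cup\mathcal L_K$ therefore has its spectrum in $[c_0,1/c_0]$, for some $c_0>0$ that depends only on $a$, $s$ and $C_0$. This is the constant in (2.4).

### 2.5 Asymptotic results

For a finite set $T$, let

$$\|g\|_T=\inf\{\|f\|_{H^{a/2}}:f=g\text{ on }T\}.$$

This seminorm measures how much of $g$ can be detected from $T$. The two parts of the next result match, and show that $I$ is the information that a fragment carries about a score.

**Proposition 2.1** *Fix $O$, let $p\ge q+2$, and let $\lambda$ index a wavelet of level $j$. Put $u=|O|/(ph_j)$. With constants independent of $O$ and $\lambda$:*

*(i) If $O$ covers $\lambda$, then $\mathbb E\langle Q_\lambda,f\rangle=\langle e_\lambda,f\rangle$ for every continuous $f$, and $\mathbb E\|Q_\lambda\|_*^2\lesssim1/I(u)$.*

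*(ii) In all cases, $\mathbb E\|g_\lambda\|_T^2\lesssim I(u)$.*

To express the rates, define

$$I_0(u)=1/\bar u,\qquad I_\kappa(u)=(1+\kappa)\int_0^1x^\kappa I(ux)\,\mathrm dx\quad(0<\kappa<\infty),\qquad I_\infty=I.$$

For $M\ge1$, let $K_\kappa(M)\ge1$ solve $K^{\beta+1}=MI_\kappa(K/p)$, and put $r_\kappa(M)=K_\kappa(M)^{-\beta}$. Solving this equation gives

$$r_\kappa(M)\asymp M^{-\frac{\beta}{\beta+1}}+\begin{cases}(Mp^{1+\kappa})^{-\frac{\beta}{\beta+\kappa+2}}&\text{if }0\le\kappa<\nu-1,\\[4pt]\big(Mp^{\nu}\log^{\chi}(e+Mp^{-\beta-1})\big)^{-\frac{\beta}{\beta+\nu+1}}&\text{if }\nu-1<\kappa\le\infty.\end{cases} \tag{2.8}$$

At $\kappa=\nu-1$, only the logarithmic factor differs from the second line. All these rates equal $M^{-\beta/(\beta+1)}$ when $p\ge M^{1/(\beta+1)}$.

Let $\mathcal R$ be the infimum over all estimators of the supremum of (2.5) under **(B.1)**–**(B.2)**.

**Theorem 2.2** *Assume **(B.1)**–**(B.3)**, with all $n$ responses observed.*

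*(i) If $J=1$, then $\mathcal R\gtrsim r_\infty(n)$, with a constant independent of the law of $O$. This order is attained for every fixed law with $\mathbb P(O=[0,1])>0$.*

*(ii) Under **(B.4)** with $J=2$, $\mathcal R\asymp r_\kappa(n)$.*

The difference between the two cases comes from the normal equations. A short interval gives accurate local information on the cross covariance of $Y$ and $X$. To recover $\theta$, one also needs the covariance between the fine details of $X$ and its distant values. A second interval supplies this information, whereas a single short interval does not.

## 3 Partially observed covariate and missing responses

### 3.1 Missing data mechanisms

Let $\delta_i^{[Y]}$ indicate that $Y_i$ is recorded. Under the missing at random (MAR) assumption of CDGH, $\mathbb P(\delta^{[Y]}=1\mid X,Y)$ depends only on $X$. Hence $\varepsilon$ is independent of $(X,\delta^{[Y]})$.

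We condition on the indicators. We then have $N$ individuals who follow (1.1) with $X\sim P_1$, and $n-N$ individuals with $X\sim P_0$ and no response. The curve $X_{new}$ has law $\rho P_1+(1-\rho)P_0$, where $\rho=\mathbb P(\delta^{[Y]}=1)$. By Bayes' formula, every pair $(P_0,P_1)$ arises from a MAR mechanism. Responses are missing completely at random (MCAR) when $P_0=P_1$.

In this section, **(B.1)** means that $P_0$ and $P_1$ both belong to $\mathcal P$. By (2.7), the value of $\rho$ does not affect the order of the error. We write $\mathcal R_{\rm MAR}$ and $\mathcal R_{\rm MCAR}$ for the two minimax risks, so that $\mathcal R_{\rm MCAR}\le\mathcal R_{\rm MAR}$.

### 3.2 Estimation of θ and prediction

We compute $\overline\Delta$ from $N_1=\lceil N/2\rceil$ respondents. Under MAR, recursion (2.4) uses the other $M=\lfloor N/2\rfloor$ respondents. Under MCAR it may use all $M=n-N_1\ge n/3$ remaining individuals, since $\widehat\Sigma_i$ does not involve $Y_i$. No curve is reconstructed and no response is imputed. With a suitable $K$, this estimator attains every upper bound below.

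### 3.3 Asymptotic results

We begin with a fixed law of $O$, on which the constants may depend.

**Theorem 3.1** *Assume **(B.1)**–**(B.3)**.*

*(i) If $\mathbb P(O=[0,1])>0$ and $|O|$ is bounded below by a positive constant, then*

$$\mathcal R_{\rm MAR}\asymp\mathcal R_{\rm MCAR}\asymp r_\infty(N).$$

*(ii) Under **(B.4)** with $J=1$,*

$$\mathcal R_{\rm MAR}\asymp r_\infty(N),\qquad\mathcal R_{\rm MCAR}\asymp r_\kappa(N)+r_\infty(n).$$

*(iii) Under **(B.4)** with $J=2$,*

$$\mathcal R_{\rm MAR}\asymp\mathcal R_{\rm MCAR}\asymp r_\kappa(N).$$

The main result gives the limit of what partial observation can achieve. Let $\mathcal W_J$ be the set of all laws of a union of at most $J$ intervals. The infima below are taken for each $(n,N,p)$.

**Theorem 3.2** *Under **(B.1)**–**(B.3)**,*

$$\inf_{\mathcal W_1}\mathcal R_{\rm MAR}\asymp r_\infty(N),\qquad\inf_{\mathcal W_1}\mathcal R_{\rm MCAR}\asymp r_0(N)+r_\infty(n),$$

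*and, for every $J\ge2$,*

$$\inf_{\mathcal W_J}\mathcal R_{\rm MAR}\asymp\inf_{\mathcal W_J}\mathcal R_{\rm MCAR}\asymp r_0(N)\asymp N^{-\beta/(\beta+1)}+(Np)^{-\beta/(\beta+2)}.$$

*The lower bound $r_0(N)$ holds for every placement of $p$ points per curve that is independent of the curves and errors.*

The next statement quantifies the loss of the naive method. It shows that, with one interval, the two kinds of incomplete individuals improve the rate only when they are used together.

**Corollary 3.3** *Assume **(B.1)**–**(B.4)** and MCAR, with $J=1$ and $\kappa<\nu-1$. Let $N=\lfloor n^{\eta_0}\rfloor$ and $p\asymp n^{\eta_1}$, where $0\le(\beta+1)\eta_1<\eta_0<1$. There is $c>0$ such that any estimator which discards all incomplete curves, or all individuals without a response, has maximal risk $\gtrsim n^c\,\mathcal R_{\rm MCAR}$.*

**Remark 1** Suppose that $X_{new}$ is replaced in (2.5) by its best affine reconstruction from its restriction to an independent copy of $O$. Reconstruction is an orthogonal projection in $L^2(\mathbb P)$. The new error therefore lies between $\mathbb P(O=[0,1])$ times (2.5) and (2.5) itself, and Theorem 3.1 is unchanged.

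**Remark 2** For $J=1$, a vanishing departure from MCAR suffices to remove the gain. For large $N$, the bound $\mathcal R_{\rm MAR}\gtrsim r_\infty(N)$ holds on a subfamily where $\mathbb P(\delta^{[Y]}=1\mid X)/\rho\to1$ uniformly.

**Remark 3** The absence of measurement error is essential. If independent $\mathcal N(0,\sigma^2)$ errors with fixed $\sigma>0$ are added to the evaluations, then (1.3), with $N$ in place of $n$, is a lower bound for every placement covered by Theorem 3.2.

## 4 Example

Take $a=4$, which is the eigenvalue exponent in the simulations of CDGH. Take $s=0$ and a fixed $p\ge4$. Then $\nu=3$ and $\chi=1$. Table 1 gives the resulting rates. The case $\kappa=1$ includes samples in which $99\%$ of the curves are complete and $D$ is uniform for the others.

Table 1: Minimax prediction rates for $a=4$, $s=0$ and fixed $p\ge4$.

| Law of $O$ | MAR | MCAR |
|---|---|---|
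| Complete curves | $(N\log N)^{-1/2}$ | $(N\log N)^{-1/2}$ |
| One interval, $\kappa=1$ | $(N\log N)^{-1/2}$ | $N^{-4/7}+(n\log n)^{-1/2}$ |
| One interval, best law | $(N\log N)^{-1/2}$ | $N^{-2/3}+(n\log n)^{-1/2}$ |
| Two intervals, $\kappa=1$ | $N^{-4/7}$ | $N^{-4/7}$ |
| Two or more intervals, best law | $N^{-2/3}$ | $N^{-2/3}$ |

For comparison, the noisy rate (1.3) is $N^{-4/9}$ here.

We now return to (1.2), with general $a$, $s=0$, $N\asymp n$ and $p\asymp n^{\eta_1}$. Its exponent is smaller than $1/4$. Even without short fragments, Theorem 3.1(i) gives the optimal exponent

$$\min\Big\{\frac a{a+1},\ \frac{a(1+\nu\eta_1)}{a+\nu+1}\Big\},$$

which exceeds $1/3$ because $\nu\le a$.

The assumptions of the two papers differ, but the Ornstein–Uhlenbeck process satisfies both sets of conditions on $X$, with $a=2$. Indeed, on an interval of length $\ell$ its eigenvalues are $2/(1+\xi_k^2)$, where $\ell\xi_k+2\arctan\xi_k=k\pi$. Its eigenfunctions are uniformly bounded sinusoids, whose extrapolations decay exponentially. By Lemma S.2 below, the lower bound of Theorem 3.1(i) holds for this single process. Our upper bounds use random points and do not cover a common deterministic grid.

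## References

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association*, **107**, 1201–1216.

Cohen, A. (2003). *Numerical analysis of wavelet methods*. Elsevier, Amsterdam.

Cohen, A., Daubechies, I., and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, **1**, 54–81.

Crambes, C., Daayeb, C., Gannoun, A., and Henchiri, Y. Functional linear model with partially observed covariate and missing values in the response. Manuscript.

Crambes, C., Kneip, A., and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *The Annals of Statistics*, **37**, 35–72.

Haber, S. (1969). Stochastic quadrature formulas. *Mathematics of Computation*, **23**, 751–764.

Hazan, E. and Koren, T. (2012). Linear regression with limited observation. *Proceedings of the 29th International Conference on Machine Learning*.

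Kneip, A. and Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. *The Annals of Statistics*, **48**, 1692–1717.

Leluc, R., Portier, F., Segers, J., and Zhuman, A. (2025). Speeding up Monte Carlo integration: control neighbors for optimal convergence. *Bernoulli*, **31**.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, **19**, 1574–1609.

Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, **48**, 3589–3618.

Sphabmixay, S. (2026). Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671.

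Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer, New York.

Wang, Y., Wang, J., Balakrishnan, S., and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *Journal of Multivariate Analysis*, **174**, 104526.

Yan, S. and Yao, F. (2026a). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yan, S. and Yao, F. (2026b). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Zhou, H., Yao, F., and Zhang, H. (2023). Functional linear regression for discretely observed data: from ideal to reality. *Biometrika*, **110**, 381–393.

Zhu, Z. and Stein, M. L. (2005). Spatial sampling design for parameter estimation of the covariance function. *Journal of Statistical Planning and Inference*, **134**, 583–603.

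## Supplementary material: Proofs

### Preliminary facts

Let $u\ge1$ and let $V$ be uniform on $[0,u]$. Direct integration in the four cases $\gamma=0$, $0<\gamma<1$, $\gamma=1$ and $\gamma>1$ gives

$$u^{-q}\,\mathbb E\big(1/\Lambda(\bar V)\big)\asymp I(u). \tag{S.1}$$

Each $I_\kappa$ is nonincreasing. For $u\ge1$, it has the order of $u^{-\min(1+\kappa,\nu)}$ times either a power of $1+\log u$ or $1+\log(1+\log u)$. Hence $I_\kappa(2u)\asymp I_\kappa(u)$, and

$$\sum_{i\ge0}2^iI_\kappa(2^iu)\lesssim I_\kappa(u)\qquad(u\ge1,\ 0<\kappa\le\infty). \tag{S.2}$$

Under **(B.4)** we have $\mathbb P(D\le x)\lesssim x^\kappa$. Splitting the range of $D$ at the points $2^i/\bar u$ gives

$$\mathbb E\big(DI(uD)\mathbf 1_{\{D\ge1/\bar u\}}\big)\asymp\mathbb E\big(\max(D,1/\bar u)I(uD)\big)\asymp\sum_{1\le2^i\le\bar u}\Big(\frac{2^i}{\bar u}\Big)^{1+\kappa}I(2^i)\asymp I_\kappa(u). \tag{S.3}$$

Whenever we choose $K$ below, it is rounded up to a power of two that exceeds a sufficiently large fixed constant. This only changes constants.

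### Proof of Proposition 2.1

Throughout, $O$ is fixed, $h=h_j$, $B=B_\lambda$, and $t_0$ is the midpoint of $B$. Square brackets denote divided differences.

**Part (i).** The $\ell_i$ have degree $q-1<R$, so $\int e_\lambda(t)L_t\,\mathrm dt=e_\lambda$. Given $G_1,\dots,G_q$, the mean of $Q_\lambda$ is thus $we_\lambda/\mathbb Ew$. This proves unbiasedness.

We next bound $\|L_t\|_*$ for $t\in B$. The nodes are at least $h/(2q+1)$ apart, and $x_1,\dots,x_{q-1}$ lie in $B$. Each factor $|t-x_l|/|x_i-x_l|$ of $|\ell_i(t)|$ is therefore at most $2q+2$, and $|\widehat L_t|\lesssim1$. Newton's remainder formula reads

$$\langle L_t,f\rangle=f[x_1,\dots,x_q,t]\prod_{i\le q}(t-x_i)=\big(f[x_1,\dots,x_{q-1},t]-f[x_1,\dots,x_q]\big)\prod_{i<q}(t-x_i).$$

A divided difference of order $k$ of $t\mapsto e^{\mathrm i\xi t}$ has modulus at most $|\xi|^k$, and $|t-x_q|\le2yh$. With $v=h|\xi|$, we get $|\widehat L_t(\xi)|\lesssim\min(1,v^{q-1},yv^q)$. Since $a=2q-1+\gamma$ and $\gamma<2$,

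$$\|L_t\|_*^2\lesssim h^{a-1}\Big(y^2\int_0^{1/y}v^{1-\gamma}\mathrm dv+\int_{1/y}^1v^{-1-\gamma}\mathrm dv+\int_1^\infty v^{-a}\mathrm dv\Big)\lesssim h^{a-1}\Lambda(y).$$

Given $G_1,\dots,G_q$, the terms of (2.2) are independent and identically distributed. We have $\|e_\lambda\|_*\asymp1$, $\|e_\lambda\|^2\asymp h^{-a}$ and $p'\asymp p$. Thus the conditional mean of $\|Q_\lambda\|_*^2$ is $\lesssim w^2(1+u\Lambda(y))/(\mathbb Ew)^2$. As $w\le1$ and $w\Lambda(y)\le1$, this gives

$$\mathbb E\|Q_\lambda\|_*^2\lesssim\bar u/\mathbb Ew. \tag{S.4}$$

The group $G_i$ meets $B^i$ with probability $\asymp1/\bar u$. If $u\le1$, it follows that $\mathbb Ew\gtrsim1$, as required.

Let now $u>1$ and $1\le x\le u$. The interval $O'\cap[t_0-xh,t_0+xh]$ contains $B$ and has length at least $\min(xh,|O'|)\ge xh/4$. At least a fraction $1/(2q+1)$ of it is allowed for $x_q$. Hence $\mathbb P(x_q\text{ exists},\,y\le x)\gtrsim x/u$. This probability is therefore $\gtrsim\mathbb P(\bar V\le x)$ for all $x\ge1$. Since $1/\Lambda$ decreases and the groups are independent,

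$$\mathbb Ew\gtrsim u^{-(q-1)}\,\mathbb E\big(1/\Lambda(\bar V)\big)\asymp uI(u)$$

by (S.1). Together with (S.4), this proves (i).

**Part (ii).** We always have $\|g_\lambda\|_T\lesssim1$, so assume $u>1$. Use the variable $v=(t-t_0)/h$, and write $g_\lambda(t)=h^{(a-1)/2}\Phi(v)$. The function $\Phi$ has bounded derivatives up to order $R$ and vanishes for $|v|>1/2$. Order the rescaled points so that $|v_1|\le|v_2|\le\cdots$, and put

$$y_i=\max(1,|v_i|),\qquad A_i=\prod_{l\le i}y_l^{-1}.$$

We claim that

$$\|g_\lambda\|_T^2\lesssim A_q^{3/2}/\Lambda(y_{q+1}). \tag{S.5}$$

If $y_1>1$, the left side is zero. Assume therefore that $y_1=1$.

*Divided differences.* Let $i\le q$, and let $i'$ be the number of $v_1,\dots,v_i$ that lie in $[-1,1]$. Put $G(v)=\prod_{i'<l\le i}(v-v_l)$. Since $\Phi$ vanishes at the other points, the explicit formula for divided differences gives

$$\Phi[v_1,\dots,v_i]=(\Phi/G)[v_1,\dots,v_{i'}].$$

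On the support of $\Phi$ we have $|v-v_l|\ge y_l/2$ for $l>i'$. The derivatives of $\Phi/G$ up to order $q$ are thus $\lesssim A_i$, and so $|\Phi[v_1,\dots,v_i]|\lesssim A_i$.

*An interpolant.* Let $k$ be the largest index in $\{1,\dots,q\}$ such that $y_{k+1}>4y_k$. If there is none, then $y_{q+1}\le4^q$ and (S.5) is trivial. Otherwise $y_{k+1},\dots,y_{q+1}$ all have the same order. By Newton's formula, the polynomial $\sum_{i<k}c_iv^i$ that interpolates $\Phi$ at $v_1,\dots,v_k$ satisfies $|c_i|\lesssim A_ky_k^{k-1-i}$.

Let $\phi$ be smooth, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. The function

$$f(t)=h^{(a-1)/2}\sum_{i<k}c_iv^i\phi(v/y_{k+1})$$

agrees with $g_\lambda$ on $T$. Since $hy_{k+1}\le1$, scaling shows that its term of index $i$ has squared $H^{a/2}$ norm

$$\lesssim c_i^2y_{k+1}^{2i+1-a}\lesssim A_k^2y_{k+1}^{2k-1-a}\Big(\frac{y_k}{y_{k+1}}\Big)^{2(k-1-i)}\asymp A_q^2y_{q+1}^{-\gamma}\Big(\frac{y_k}{y_{k+1}}\Big)^{2(k-1-i)}. \tag{S.6}$$

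This proves (S.5) when $\gamma>0$.

*The case $\gamma=0$.* Here $\Lambda(y_{q+1})\le\Lambda(y_q)\Lambda(y_{q+1}/y_q)$ and $\Lambda(y_q)\lesssim y_q^{1/2}$. It therefore suffices to prove the bound $A_q^2/\Lambda(y_{q+1}/y_q)$. Inequality (S.6) gives it, except for the term $i=q-1$ when $k=q$. In that term, replace the cutoff by

$$\frac1m\sum_{l=1}^m\phi\Big(\frac v{2^ly_q}\Big),\qquad m=\lfloor\log_2(y_{q+1}/y_q)\rfloor .$$

The values on $T$ are unchanged. Since $a-1=2(q-1)$, the term becomes $c_{q-1}m^{-1}\sum_lF_l(t-t_0)$, where $F_l(t)=t^{q-1}\phi(t/d_l)$ and $d_l=2^ly_qh\le1$. With $x=1+|\xi|$, we have $|\widehat F_l(\xi)|\lesssim d_l^q(1+d_lx)^{-q-1}$. Hence

$$\Big\|\sum_lF_l\Big\|_{H^{a/2}(\mathbb R)}^2\lesssim\int_1^\infty\Big(\sum_{l=1}^m\min\big(d_lx,(d_lx)^{-1}\big)\Big)^2\frac{\mathrm dx}x\lesssim m .$$

The last step holds because the inner sum is bounded and each of its terms has bounded integral against $\mathrm dx/x$. The modified term thus has squared norm $\lesssim A_q^2/m$, and (S.5) follows.

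*Expectation.* Put $y(t)=\max(1,|t-t_0|/h)$. A uniform point $t$ of $O$ satisfies $\mathbb E\,y(t)^{-3/2}\le6h/|O|$. Sum (S.5) over the possible sets of $q$ nearest points, and drop the constraint that they are the nearest. This gives

$$\mathbb E\|g_\lambda\|_T^2\lesssim\binom pq\Big(\frac{6h}{|O|}\Big)^q\,\mathbb E\big(1/\Lambda(y^*)\big),$$

where $y^*$ is the minimum of $y(t)$ over the other $p-q$ points. For $x\ge1$, $\mathbb P(y^*\le x)\le\min(1,2x/u)\le2\,\mathbb P(\bar V\le x)$. Now (S.1) gives (ii). ∎

### Risk of the estimator

**Lemma S.1** *Suppose that $\mathbb P(O=[0,1])>0$ and that all curves used in (2.4), including those in $\overline\Delta$, have law $P_1\in\mathcal P$. Put*

$$S_1=\sum_{\lambda}\frac1{\pi_\lambda},\qquad S_2=\sum_{\lambda}\frac1{\inf_t\pi_\lambda(t)},$$

*with sums over $\{0\}\cup\mathcal L_K$. Then the error (2.5) is $\lesssim K^{-\beta}+S_1/N_1+S_2/M$, with a constant independent of the law of $O$.*

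*Proof.* Given $O$, the measure $Q_\lambda$ is independent of $t_p$. By Proposition 2.1(i),

$$\mathbb E\big((\widehat\Sigma b)_\lambda\mid X\big)=z_\lambda\,\mathbb E_O\Big(\frac{W_\lambda}{|O|}\int_O\frac{b_0+f_b(t)X(t)}{\pi_\lambda(t)}\mathrm dt\Big)=z_\lambda\,(b_0+\langle f_b,X\rangle).$$

Thus $\mathbb E\widehat\Sigma=\Sigma$. In the same way, $\mathbb E\widehat\Delta=\mathbb E(Yz)$.

Let $b\in\mathcal C$. By the Cauchy–Schwarz inequality, **(B.1)**, **(B.2)** and $\|\delta_t\|_*\asymp1$,

$$\mathbb E(Y^2\widehat z_\lambda^2\mid O,T)\lesssim\|Q_\lambda\|_*^2,\qquad\mathbb E\big(\widehat z_\lambda^2\{b_0+f_b(t_p)X(t_p)\}^2\mid O,T\big)\lesssim\|Q_\lambda\|_*^2\big(1+f_b(t_p)^2\big).$$

Proposition 2.1(i) gives $W_\lambda^2\,\mathbb E(\|Q_\lambda\|_*^2\mid O)\lesssim W_\lambda$. The corresponding identities and bounds for the scaling functions and the intercept are immediate. Therefore

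$$\mathbb E|\widehat\Delta|^2\lesssim S_1,\qquad\mathbb E|\widehat\Sigma b|^2\lesssim\sum_\lambda\int_0^1\frac{1+f_b(t)^2}{\pi_\lambda(t)}\mathrm dt\lesssim S_2 .$$

Let $\theta_K$ be the orthogonal projection of $\theta$ on $V_K$, and let $b^*\in\mathcal C$ represent $(\theta_0,\theta_K)$. By (2.1), $\|\theta-\theta_K\|_*^2\lesssim K^{-\beta}$. The vector $\eta=\overline\Delta-\Sigma b^*$ has mean $\mathbb E(z\langle\theta-\theta_K,X\rangle)$. Since $\Sigma$ is bounded, we obtain

$$\mathbb E|\eta|^2\lesssim K^{-\beta}+S_1/N_1,\qquad|\overline\Delta|^2\lesssim1+|\eta|^2 .$$

Put $E_i=\mathbb E(|b^{(i)}-b^*|^2\mid\overline\Delta)$. The projection on $\mathcal C$ is a contraction, and $2v^\top(\Sigma v-\eta)\ge c_0|v|^2-|\eta|^2/c_0$ for every $v$. Expanding the square in (2.4) and using $S_2\ge1$ gives

$$E_{i+1}\le\frac{i-1}{i+1}E_i+\frac{C|\eta|^2}{i+1}+\frac{CS_2}{(i+1)^2}.$$

Multiply by $i(i+1)$ and sum over $i\le M$. This yields $E_{M+1}\lesssim|\eta|^2+S_2/M$. The lemma follows from (2.1) and (2.7). ∎

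### Two lower bounds

We use three standard facts.

**(F1)** *Assouad's lemma* (Tsybakov, 2009, Chapter 2). Consider models indexed by $\omega\in\{-1,1\}^d$, and linear functionals $\varphi_l$ such that $\varphi_l(\theta_\omega)=\tau'\omega_l$. Suppose that the loss is $\gtrsim\sum_l\varphi_l(\widehat\theta-\theta_\omega)^2$. If changing the sign $\omega_l$ always moves the law of the data by at most ${\rm TV}_l$ in total variation, then the minimax risk is $\gtrsim\tau'^2\sum_l(1-{\rm TV}_l)$. By the inequalities of Pinsker and Jensen, the risk is $\gtrsim d\tau'^2$ if the corresponding Kullback–Leibler bounds have average at most $1/2$.

**(F2)** If two covariance matrices have their spectra in $[1/2,3/2]$, the Kullback–Leibler divergence between the centered Gaussian laws is at most an absolute constant times the squared Frobenius distance between the matrices.

**(F3)** For a law in $\mathcal P$, let $\Gamma_T$ be the covariance matrix of $X_T=(X(t))_{t\in T}$. Then

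$$|\Gamma_T^{-1/2}g_T|^2=\sup_{\mu\text{ supported on }T}\frac{\langle\mu,g\rangle^2}{\operatorname{Var}\langle\mu,X\rangle}\le C_0\|g\|_T^2 .$$

The first lower bound keeps the law of the curves fixed.

**Lemma S.2** *Let $P_0=P_1$ be any fixed centered Gaussian law in $\mathcal P$. The minimax risk under **(B.2)** is*

*(a) $\gtrsim r_0(N)$ for every placement of $p$ points per curve that is independent of the curves and errors;*

*(b) $\gtrsim r_\infty(N)$ if $|O|$ is bounded below;*

*(c) $\gtrsim r_\kappa(N)$ under **(B.4)**.*

*Proof.* Set $\kappa=0$ in case (a) and $\kappa=\infty$ in case (b). Take $K=K_\kappa(N)$, and let $\Gamma$ be the covariance operator. The space $\{f\in V_{2K}:\Gamma f\perp V_K\}$ has dimension at least $K$. Choose $\vartheta_1,\dots,\vartheta_K$ in it, orthonormal for $\langle\Gamma\cdot,\cdot\rangle$. For a small constant $c>0$, set

$$\tau^2=c^2K^{-\beta-1},\qquad\theta_\omega=\tau\sum_{l=1}^K\omega_l\vartheta_l,\qquad\theta_0=0,\qquad\varepsilon\sim\mathcal N(0,1-K\tau^2).$$

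Since $\theta_\omega\in V_{2K}$, we have $\|\theta_\omega\|_{H^s}^2\lesssim K^\beta\|\theta_\omega\|_*^2\lesssim c^2$. Hence **(B.2)** holds.

Given $T$, the vector $(Y,\Gamma_T^{-1/2}X_T)$ is Gaussian. Its covariance has identity diagonal blocks. The off-diagonal block is $\Gamma_T^{-1/2}(\Gamma\theta_\omega)_T$, whose norm is at most $\tau\sqrt K\le c$. By (F2) and (F3), changing $\omega_l$ costs a divergence $\lesssim\tau^2\,\mathbb E\|\Gamma\vartheta_l\|_T^2$ per respondent. The other individuals contribute nothing. We claim that

$$\sum_{l=1}^K\mathbb E\|\Gamma\vartheta_l\|_T^2\lesssim KI_\kappa(K/p). \tag{S.7}$$

Granting this, the average divergence for the whole sample is $\lesssim N\tau^2I_\kappa(K/p)\le c^2$. Then (F1), with $\varphi_l=\langle\Gamma\vartheta_l,\cdot\rangle$, gives a risk $\gtrsim K\tau^2\asymp r_\kappa(N)$.

We now prove (S.7). Assumption **(B.1)** gives $\|\Gamma f\|_{H^{a/2}}\lesssim\|f\|_*$. Each term in (S.7) is therefore bounded, which settles the case $K\le p$.

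Let $K>p$. By the same inequality and the choice of the $\vartheta_l$, we can write $\Gamma\vartheta_l=\sum_{\lambda\notin\mathcal L_K}A_{\lambda l}g_\lambda$, where the matrix $A$ has bounded operator norm. Moreover $\|g\|_T=\|\Pi_Tg\|_{H^{a/2}}$, where $\Pi_T$ is the orthogonal projection on the orthogonal complement of the functions that vanish on $T$. Comparing Hilbert–Schmidt norms gives

$$\sum_l\|\Gamma\vartheta_l\|_T^2\lesssim\sum_{\lambda\notin\mathcal L_K}\|g_\lambda\|_T^2 .$$

In case (a), the right side is $\lesssim\operatorname{rank}\Pi_T\le p=KI_0(K/p)$, because $(g_\lambda)$ is a Riesz basis.

In case (b), Proposition 2.1(ii) bounds the expected contribution of level $j$ by a constant times $2^jI(2^j/p)$.

In case (c), we have $D\le|O|\le4D$, and only $\lesssim1+2^jD$ wavelets of level $j$ meet $O$. With $u=2^j/p\ge1$, Proposition 2.1(ii) and (S.3) bound the expected contribution of level $j$ by a constant times

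$$\mathbb E\big((1+2^jD)I(uD)\big)\lesssim2^j\,\mathbb E\big(\max(D,1/u)I(uD)\big)\asymp2^jI_\kappa(u).$$

In cases (b) and (c), summing over $2^j\ge K$ with (S.2) gives (S.7). ∎

The second lower bound changes the slope while leaving unchanged the joint law of $Y$ and the restriction of $X$ to any short interval.

**Lemma S.3** *For every law in $\mathcal W_1$, and with constants independent of that law,*

$$\mathcal R_{\rm MAR}\gtrsim r_\infty(N),\qquad\mathcal R_{\rm MCAR}\gtrsim r_\infty(n).$$

*Proof.* Let $M=N$ under MAR and $M=n$ under MCAR. Take $K=K_\infty(M)$ and $\tau^2=c^2K^{-\beta-1}$, with $c>0$ small. Fix a wavelet index $\lambda_*$ such that $B_{\lambda_*}\subseteq[0,1/3]$. Let $\mathcal S$ be the set of wavelet indices with $2^{|\lambda|}=K$ and $B_\lambda\subseteq[2/3,1]$. Its size $d$ satisfies $K\lesssim d\le K$.

Write $X=\sum_\lambda\zeta_\lambda g_\lambda$, and let $P_*$ be the law of $X$ when the $\zeta_\lambda$ are independent standard Gaussian variables. For $\omega\in\{-1,1\}^{\mathcal S}$, let instead $(Y,\zeta)$ be centered Gaussian with unit variances and

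$$\operatorname{Cov}(Y,\zeta_{\lambda_*})=c,\qquad\operatorname{Cov}(\zeta_{\lambda_*},\zeta_\lambda)=\tau\omega_\lambda\quad(\lambda\in\mathcal S),$$

all other covariances being zero. This covariance differs from the identity by at most $2c$ in operator norm. Call $P_\omega$ the resulting law of $X$. The series converges uniformly almost surely because $a>1$. By (2.1), the laws $P_*$ and $P_\omega$ belong to $\mathcal P$.

Define

$$\theta_\omega=\frac{c}{1-d\tau^2}\Big(e_{\lambda_*}-\tau\sum_{\lambda\in\mathcal S}\omega_\lambda e_\lambda\Big).$$

Since $\langle e_\lambda,X\rangle=\zeta_\lambda$, the variable $\varepsilon=Y-\langle\theta_\omega,X\rangle$ is uncorrelated with every $\zeta_\lambda$. It is thus independent of $X$, and its variance is at most $1$. Also $\|\theta_\omega\|_{H^s}^2\lesssim c^2(1+K^{\beta+1}\tau^2)\lesssim c^2$. Hence **(B.2)** holds with $\theta_0=0$. Take $P_1=P_\omega$. Take $P_0=P_*$ under MAR and $P_0=P_\omega$ under MCAR.

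Let $\Gamma_T$ refer to $P_*$, and put $v_\lambda=\Gamma_T^{-1/2}(g_\lambda)_T$, so that $\sum_\lambda v_\lambda v_\lambda^\top$ is the identity. Given $T$, a respondent's data are equivalent to $(Y,\sum_\lambda\zeta_\lambda v_\lambda)$. The covariance of this vector has its spectrum in $[1-2c,1+2c]$. Changing $\omega_\lambda$ modifies only its second diagonal block, by

$$\pm2\tau\,(v_{\lambda_*}v_\lambda^\top+v_\lambda v_{\lambda_*}^\top).$$

An interval of length less than $1/3$ cannot meet both $B_{\lambda_*}$ and $B_\lambda$, so this matrix vanishes when $|O|<1/3$. By (F2), (F3) and Proposition 2.1(ii), the divergence per respondent is

$$\lesssim\tau^2\,\mathbb E\big(\mathbf 1_{\{|O|\ge1/3\}}\|g_\lambda\|_T^2\big)\lesssim\tau^2I(K/p).$$

An individual without a response contributes at most as much under MCAR, and nothing under MAR. The total divergence is thus $\lesssim M\tau^2I(K/p)\le c^2$. Now (F1), with $\varphi_\lambda=-\langle g_\lambda,\cdot\rangle$, gives a risk $\gtrsim d\tau^2\asymp r_\infty(M)$. ∎

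### Proof of Theorems 2.2 and 3.1

All lower bounds follow from Lemmas S.2 and S.3, together with $\mathcal R_{\rm MCAR}\le\mathcal R_{\rm MAR}$.

For the upper bounds, we evaluate $S_1$ and $S_2$. The intercept and the scaling functions contribute a constant. Let $\lambda$ index a wavelet of level $j$, and put $u=1/(ph_j)\asymp2^j/p$. The complete curves alone give

$$\min\big(\pi_\lambda,\inf_t\pi_\lambda(t)\big)\ge\mathbb P(O=[0,1])\,I(u),\qquad\text{so that}\qquad S_1+S_2\lesssim K/I(K/p). \tag{S.8}$$

Lemma S.1 with $K=K_\infty(N)$ yields $\mathcal R_{\rm MAR}\lesssim r_\infty(N)$.

Now let $O$ have the form (2.6), and condition on a value $D\ge1/\bar u$. Then $D\ge h_j$. With probability at least $D/2$, the point $U_1$ is within $D/2$ of the midpoint of $B_\lambda$. On this event $O$ covers $\lambda$ and $W_\lambda\gtrsim I(uD)$. If $J=2$, then for each $t$ the independent event $|U_2-t|\le D$ has probability at least $D$. On it, $\mathbf 1_{\{t\in O\}}/|O|\ge1/(4D)$. Therefore, for any law of $D$,

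$$\pi_\lambda\gtrsim\mathbb E\big(DI(uD)\mathbf 1_{\{D\ge1/\bar u\}}\big),\quad\text{and the same bound holds for }\inf_t\pi_\lambda(t)\text{ if }J=2. \tag{S.9}$$

Under **(B.4)**, (S.3) gives $S_1\lesssim K/I_\kappa(K/p)$. If $J=2$, the same bound holds for $S_2$, and the choice $K=K_\kappa(N)$ yields $\mathcal R_{\rm MAR}\lesssim r_\kappa(N)$.

If $J=1$ and responses are MCAR, we use $M\ge n/3$ and bound $S_2$ by (S.8). This gives

$$\mathcal R_{\rm MCAR}\lesssim K^{-\beta}+\frac{K}{NI_\kappa(K/p)}+\frac{K}{nI(K/p)}. \tag{S.10}$$

For $K=\min(K_\kappa(N),K_\infty(n))$, each term is $\lesssim K^{-\beta}\asymp r_\kappa(N)+r_\infty(n)$. This proves Theorem 3.1. The same bounds with $N=n$ prove Theorem 2.2. ∎

### Proof of Theorem 3.2

The lower bounds are given by Lemma S.2(a) and Lemma S.3, whose constants do not depend on the design. The first upper bound is attained by $O=[0,1]$.

For the other upper bounds, fix $K$ and use (2.6) with the following law of $D$. For each level $j$ such that $2^j<K$ and $ph_j<1$, put the mass $2^j/(2K)$ at $ph_j$. Put the remaining mass, which is at least $1/2$, at $1$.

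At these levels the right side of (S.9) is at least $ph_j2^j/(2K)\asymp p/K$. For all other indices in $\{0\}\cup\mathcal L_K$, the complete curves give $\pi_\lambda\ge1/2$ and $\pi_\lambda(t)\ge1/2$. Hence

$$S_1\lesssim K+K^2/p\asymp K/I_0(K/p),$$

and the same bound holds for $S_2$ when $J=2$.

For $J=2$, take $K=K_0(N)$ in Lemma S.1. This also covers $J>2$, since $\mathcal W_2\subseteq\mathcal W_J$. For $J=1$ under MCAR, inequality (S.10) holds with $\kappa=0$, and we take $K=\min(K_0(N),K_\infty(n))$. ∎

### Proof of Corollary 3.3

The subsample of complete curves can be generated from a sample with $O=[0,1]$ by deleting individuals at random. By Theorem 3.1(i), an estimator based on it has maximal risk $\gtrsim r_\infty(N)$. By Theorem 2.2(i), the same holds for an estimator based only on the $N$ respondents.

For $M\ge p^{\beta+1}$, formula (2.8) reads, up to logarithms,

$$r_\kappa(M)\approx p^{-\beta}\Big(\frac M{p^{\beta+1}}\Big)^{-\frac\beta{\beta+\kappa+2}},\qquad r_\infty(M)\approx p^{-\beta}\Big(\frac M{p^{\beta+1}}\Big)^{-\frac\beta{\beta+\nu+1}}.$$

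Both $N/p^{\beta+1}$ and $n/N$ grow like positive powers of $n$, and $\kappa+1<\nu$. Thus $r_\kappa(N)+r_\infty(n)\lesssim n^{-c}r_\infty(N)$ for some $c>0$. Theorem 3.1(ii) concludes the proof. ∎

### Proof of Remarks 2 and 3

For Remark 2, return to the MAR case of Lemma S.3, and put $Z=d^{-1/2}\sum_{\lambda\in\mathcal S}\omega_\lambda\zeta_\lambda$. The laws $P_\omega$ and $P_*$ differ only through the correlation $\varrho=\tau\sqrt d\asymp K^{-\beta/2}$ between $\zeta_{\lambda_*}$ and $Z$. Hence

$$|\log(\mathrm dP_\omega/\mathrm dP_*)|\lesssim\varrho\,(1+\zeta_{\lambda_*}^2+Z^2).$$

Replace this density by $1$ on the set where $\zeta_{\lambda_*}^2+Z^2>\varrho^{-1/2}$, and renormalize. The new density is $1+\mathcal O(\varrho^{1/2})$ uniformly. For large $N$, the new law therefore belongs to $\mathcal P$. Taken as $P_1$, with $P_0=P_*$, it corresponds to a response probability $\rho(1+o(1))$.

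Keep the same slope and the same error law. Since $K$ is at least a fixed positive power of $N$, the law of the sample moves by $\mathcal O(Ne^{-c'\varrho^{-1/2}})=o(1)$ in total variation, for some $c'>0$. The conclusion of (F1) is unchanged.

For Remark 3, repeat the proof of Lemma S.2 with $\Gamma_T+\sigma^2\mathrm{Id}$ in place of $\Gamma_T$. The bound (F3) remains valid, and it also holds with $\sigma^{-2}\sum_{l\le p}g(t_l)^2$ on the right side. Since $\sum_{\lambda\notin\mathcal L_K}g_\lambda(t)^2\lesssim K^{1-a}$ uniformly in $t$, the average divergence is $\lesssim N\tau^2\min(1,pK^{-a})$. The choice

$$K=\min\big(N^{1/(\beta+1)},(Np)^{1/(\beta+a+1)}\big)$$

gives the stated lower bound. ∎
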